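# $k$-center Clustering Just Below the Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Haghtalab, and White showed that symmetric and asymmetric $k$-center can be solved exactly under $2$-perturbation resilience, and that exact solution is hard for every smaller resilience parameter. This leaves open whether slightly less resilience still allows a good approximate answer. We show that in general distance spaces it does not, unless $\mathrm{NP}=\mathrm{RP}$. Our lower bounds hold on $n$-point instances that are $\alpha$-perturbation resilient and $\alpha$-approximation stable for all $\alpha<2$ simultaneously.

First, asymmetric $k$-center on these instances is hard to approximate within $\log^* n-O(1)$. This matches the worst-case approximation ratio up to a constant factor. Second, even for symmetric $k$-center, no polynomial-time algorithm can output a clustering that places $30\sqrt{n\log n}$ points correctly in expectation. This is also tight up to a constant factor: we give an algorithm that places $\Omega(\sqrt{n\log n})$ points correctly in expectation without reading any distances.

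## 1 Introduction

Suppose a city must open $k$ ambulance depots so that the longest drive from a depot to an address it serves is as short as possible. This is the $k$-center problem. With one-way streets the travel time depends on the direction, and the problem becomes *asymmetric*. In the worst case, the best efficient approximation ratio is $2$ for the symmetric problem [Gon85] and $\Theta(\log^* n)$ for the asymmetric one [PV98, Arc01, CGH+05], under standard complexity assumptions.

One way around these bounds is to assume that the input is stable. An instance is *$\alpha$-perturbation resilient* ($\alpha$-PR) if its optimal clustering survives any stretching of the distances by factors between $1$ and $\alpha$ [BL12]. Balcan, Haghtalab, and White gave exact algorithms for symmetric $k$-center under $2$-PR and asymmetric $k$-center under $3$-PR. The full version of their work [BHW20] lowers the second constant to $2$. They also showed that exact solution under $(2-\delta)$-PR is hard unless $\mathrm{NP}=\mathrm{RP}$.

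Their lower bound leaves room for a substantial extension of their algorithms. Asymmetric $k$-center might have a constant-factor approximation under $1.99$-PR. An algorithm might also cluster $99\%$ of the points of any $1.99$-PR instance correctly. We rule out both possibilities. Under either measure of quality, resilience below $2$ improves the best possible guarantee by at most a constant factor.

### 1.1 Our results and techniques

Call an instance *nearly $2$-stable* if it is $\alpha$-PR and $\alpha$-approximation stable for every $1\le\alpha<2$. Section 2 gives the definitions. Throughout, $k$ is part of the input and logarithms are base $2$.

**Approximating the radius.** In Section 3 we prove that, unless $\mathrm{NP}=\mathrm{RP}$, asymmetric $k$-center has no $(\log^* n-O(1))$-approximation on nearly $2$-stable instances.

We follow the layered approach of Chuzhoy et al. [CGH+05]. To make a layered instance stable, we arrange that its optimal solution is unique and covers every point exactly once, including the centers. The usual way to force such a choice is to join the alternatives into a clique. Doing this inside the layers would create shortcuts and destroy the gap. Instead, we replace each vertex by copies that record a proposed solution on all of its descendants, which introduces no shortcuts. We then make the solution unique with a gadget that has no arcs into the rest of the graph.

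**Recovering the clusters.** In Section 4 we prove that, unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm clusters $30\sqrt{n\log n}$ points correctly in expectation on all large nearly $2$-stable symmetric instances. We use a random graph that has many optimal clusterings, and we show that no partition agrees well with many of them. A hash of a satisfying assignment decides which one remains optimal. We also give a matching algorithm that never looks at the distances.

| Best efficient guarantee | $\alpha$-PR, $\alpha\ge2$ | $\alpha$-PR, $\alpha<2$ (if $\mathrm{NP}\ne\mathrm{RP}$) | No assumption |
|---|---|---|---|
| Ratio for asymmetric $k$-center | $1$ [BHW20] | at least $\log^*n-O(1)$ (Theorem 3.1) | $O(\log^*n)$ [PV98] |
| Expected number of correct points, either version | $n$ [BHW20] | $O(\sqrt{n\log n})$ (Theorem 4.1) | $\Omega(\sqrt{n\log n})$ (Theorem 4.5) |

### 1.2 Related work

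**Algorithms under resilience.** Exact algorithms for center-based objectives were given under $3$-PR [ABS12], then $(1+\sqrt2)$-PR [BL16], and then $2$-PR [AMM17]. Chekuri and Gupta [CG18] proved that the natural linear programs for both versions of $k$-center have no integrality gap under $2$-PR.

**Hardness under resilience.** The closest result is the lower bound of [BHW20], which rules out exact recovery and constant approximation ratios below $2$. It builds on work of Ben-David and Reyzin [BR14]. We take from these papers the use of perfect dominating sets, made unique as in [VV86], to obtain stability.

The paper [BHW20] also proves hardness of approximation under $(\alpha,\epsilon)$-PR, where an $\epsilon$ fraction of the points may be unstable. Our instances have no unstable points. Hardness of approximation on resilient inputs is also known for non-uniform $k$-center [Ban20], and for Euclidean $k$-means with ratio and resilience both close to $1$ (shown in [FKS19] under a PCP hypothesis).

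**Worst-case hardness.** Chuzhoy et al. [CGH+05] proved hardness within $\log^*n-O(1)$ for unrestricted asymmetric instances, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{\log\log n})$. Stacking covering problems with rapidly growing gaps is their idea. We need a polynomial-time version with small out-degrees, and we derive one from the PCP of Moshkovitz and Raz [MR10].

**Approximating witnesses.** The difficulty of getting close to an NP witness in Hamming distance is studied in [KS99, FLN00, SY13]. Our use of list decoding follows Kumar and Sivakumar [KS99].

## 2 Preliminaries and basic properties

An instance consists of a set $S$ of $n$ points, an integer $k$, and a distance function $d$ satisfying the directed triangle inequality. It is *symmetric* if $d$ is a metric. The cost of a set $X$ of at most $k$ centers is $\max_{p\in S}\min_{x\in X}d(x,p)$. Assigning each point to its nearest center gives a clustering. We write $r^*$ for the optimal cost and $\mathcal{OPT}$ for the optimal clustering.

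**Definition 2.1.** An instance is *$\alpha$-perturbation resilient* if $\mathcal{OPT}$ is the unique optimal clustering under every function $d'$ with $d\le d'\le\alpha d$. The function $d'$ need not satisfy the triangle inequality. An instance is *$\alpha$-approximation stable* if $\mathcal{OPT}$ is the only partition into $k$ clusters in which every cluster has a center at distance at most $\alpha r^*$ to all of its points.

### 2.1 Stability from perfect domination

In a digraph, a vertex *dominates* itself and its out-neighbors. A dominating set is *perfect* if every vertex is dominated by exactly one of its members. Call a digraph on $n>k$ vertices *$k$-rigid* if it has exactly one dominating set of size at most $k$, and this set is perfect and has size $k$.

A digraph defines an instance in which $d(u,v)$ is the shortest-path distance, truncated at $n$. An undirected graph defines a symmetric instance.

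**Lemma 2.2.** *A $k$-rigid digraph with dominating set $D$ defines a nearly $2$-stable instance with $r^*=1$. Its optimal clusters are the sets dominated by the members of $D$.*

*Proof.* Clearly $r^*=1$. Fix $\alpha<2$ and $d\le d'\le\alpha d$. The $d'$-cost of $D$ is at most $\alpha$. Every other set of at most $k$ centers fails to dominate, so its $d'$-cost is at least $2$. Each point is at $d'$-distance at most $\alpha$ from its dominator in $D$, and at least $2$ from every other member of $D$. This proves resilience.

Likewise, the centers of a partition of radius at most $\alpha$ form a dominating set, so they equal $D$. Each point then has only one center to which it can be assigned. ∎

### 2.2 Encoding a circuit

Consider disjoint finite sets called *blocks*. A *selection* consists of one element from each block. A *test* is a set of elements, and a selection *passes* it if the two intersect. A *wire* is a subset $W$ of a block $B$. Its value is $1$ if the selected element of $B$ lies in $W$, and $0$ otherwise.

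To *tie* wires $W\subseteq B$ and $W'\subseteq B'$ in different blocks, we add the two tests
$$W\cup(B'\setminus W')\qquad\text{and}\qquad(B\setminus W)\cup W'.$$
If the wires have different values, one of these tests fails. If they have the same value, the selection meets each test exactly once.

**Lemma 2.3.** *Let $\Phi$ be a circuit of NAND gates with $s$ inputs and gates in total. One can efficiently construct $s$ blocks of size at most $4$, and at most $4s+1$ tests, with the following properties. Each input has a block $\{0,1\}$. Reading these blocks is a bijection from the selections that pass all tests to the inputs accepted by $\Phi$. Each such selection meets every test exactly once.*

*Proof.* Give each input the block $\{0,1\}$ and the wire $\{1\}$. Give each gate the block $\{0,1\}^2$, with one wire for each coordinate and one for their NAND. Tie each coordinate wire to the wire that feeds it. Finally, make the output wire of $\Phi$ a test. Passing all tests means that the selection describes a correct accepting computation. ∎

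We also use the isolation theorem.

**Theorem 2.4** ([VV86]). *Given $\nu$, one can efficiently sample a system of affine equations over $\mathbb F_2$ such that, for every nonempty $Y\subseteq\mathbb F_2^\nu$, exactly one member of $Y$ solves the system with probability $\Omega(1/\nu)$. Consequently, $\mathrm{NP}=\mathrm{RP}$ if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula with constant probability.*

In our reductions, $\varphi$ is a 3-CNF formula whose size $N$ is sufficiently large. When we run a hypothetical algorithm on an instance that may violate its promise, we stop it at its time bound and replace any invalid output by an arbitrary valid one.

## 3 Asymmetric $k$-center below $2$-PR

**Theorem 3.1.** *There is a constant $c$ such that the following holds unless $\mathrm{NP}=\mathrm{RP}$. No randomized polynomial-time algorithm finds, with probability at least $2/3$, a solution of cost at most $(\log^*n-c)\,r^*$ on every sufficiently large nearly $2$-stable instance of asymmetric $k$-center.*

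The proof has three steps. We build a hard acyclic instance with small out-degrees, then give it a perfect optimal solution, and finally make that solution unique.

### 3.1 A hard instance with small out-degrees

A *label cover* instance is a bipartite graph $(A,B,E)$ with alphabets $\Sigma_A,\Sigma_B$ and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. We assume there are no isolated vertices. The following is a special case of the main theorem of Moshkovitz and Raz.

**Theorem 3.2** ([MR10]). *For $1/\log\log N\le\varepsilon\le1/2$, one can map $\varphi$ in time $\mathrm{poly}(N)$ to a label cover instance in which $\log|\Sigma_A|$ and $|\Sigma_B|$ are at most $(1/\varepsilon)^{O(1)}$. If $\varphi$ is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most an $\varepsilon$ fraction of the edges.*

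We first turn this into a hitting set problem whose set sizes are polynomial in its gap. The gadget is in the style of Lund and Yannakakis [LY94].

**Lemma 3.3.** *There is an integer constant $c_1\ge1$ with the following property. Let $g\ge12$ be an integer with $f:=g^{c_1}\le\log\log\log N$. In time $\mathrm{poly}(N)$ one can construct a set $X$ with weights $w(x)\ge1/\mathrm{poly}(N)$ and $w(X)\le f$, and sample from a distribution $\mathcal D$ on nonempty subsets of $X$ of size at most $f$, such that:*

1. *If $\varphi$ is satisfiable, some $Z\subseteq X$ of weight $1$ meets every set in the support of $\mathcal D$.*
2. *Otherwise, every $Z\subseteq X$ of weight at most $g$ is disjoint from a sample of $\mathcal D$ with probability at least $2^{-f-2}$.*

*Proof.* Apply Theorem 3.2 with $\varepsilon=1/(64g)$. Put $q=|\Sigma_B|$ and $t=\lceil\log|\Sigma_A|\rceil+1$, and take $c_1$ large enough that $qt\le f$. Let $X=B\times\Sigma_B$ and $w(v,b)=\deg(v)/|E|$. Then $w(X)=q$.

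To sample from $\mathcal D$, choose $u\in A$ with probability proportional to its degree. Choose $t$ independent uniform edges $e_j=(u,v_j)$ at $u$, and $t$ independent uniform subsets $L_j\subseteq\Sigma_B$. If no label $a\in\Sigma_A$ has $\pi_{e_j}(a)\in L_j$ for all $j$, output
$$\bigcup_{j=1}^t\{v_j\}\times(\Sigma_B\setminus L_j).$$
This set is nonempty, because some $L_j$ must differ from $\Sigma_B$. If such a label exists, output $\{v_1\}\times\Sigma_B$.

Suppose $\lambda$ satisfies every edge, and let $Z=\{(v,\lambda(v)):v\in B\}$. This set has weight $1$ and meets every output of the second kind. For an output of the first kind, some $j$ has $\lambda(v_j)=\pi_{e_j}(\lambda(u))\notin L_j$, so $Z$ meets it too.

Now suppose $\varphi$ is unsatisfiable and $w(Z)\le g$. Define
$$L(v)=\{b:(v,b)\in Z\},\qquad \beta(u)=\max_{a\in\Sigma_A}\ \Pr_{e=(u,v)}[\pi_e(a)\in L(v)].$$
The mean of $|L(v)|$ over a random edge is $w(Z)$, so at most $1/8$ of the edges have $|L(v)|>8g$. Label each $u$ by a maximizer, and each $v$ by a uniform element of $L(v)$ (arbitrarily if $L(v)$ is empty). In expectation this satisfies at least a fraction $(\mathbb E\beta(u)-1/8)/(8g)$ of the edges. Hence $\mathbb E\beta(u)\le1/4$, and $\beta(u)\le1/2$ with probability at least $1/2$.

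Given such a $u$, the probability that some $a$ has $\pi_{e_j}(a)\in L(v_j)$ for all $j$ is at most $|\Sigma_A|2^{-t}\le1/2$. Given the edges, with probability $2^{-qt}$ we have $L_j=L(v_j)$ for all $j$. So with probability at least $2^{-qt-2}$, the output is of the first kind and is disjoint from $Z$. ∎

A *cover* of an acyclic digraph is a set that contains every source and contains an in-neighbor of every non-source.

**Lemma 3.4.** *A randomized polynomial-time algorithm maps $\varphi$ to an acyclic digraph $G$ and integers $K\le\mathrm{poly}(N)$, $\Delta\ge2$, and $h\ge\log^*N-O(1)$, such that:*

1. *All out-degrees are at most $\Delta$, all paths have length at most $h$, and $\Delta^{h+2}\le\log N$.*
2. *If $\varphi$ is satisfiable, $G$ has a cover of size at most $3K$.*
3. *Otherwise, with probability at least $0.9$, every set of at most $3K$ centers has cost at least $h$.*

*Proof.* **Parameters.** Set $g_1=12$ and $\delta_1=1/2$, and define
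$$f_i=g_i^{c_1},\qquad \delta_{i+1}=2^{-f_i-3}\delta_i^{f_i},\qquad g_{i+1}=\frac{(f_1+2)\,2^{i+3}}{\delta_{i+1}}.$$
Both $2^i$ and $1/\delta_i$ are at most $g_i$. Therefore
$$g_{i+1}\le64(f_1+2)\,g_i\,(2g_i)^{f_i}\le2^{g_i^{c_2}}$$
for a constant $c_2\ge c_1$. The numbers $y_i=g_i^{2c_2}$ thus satisfy $y_{i+1}\le2^{y_i}$, which gives $\log^*f_i\le i+O(1)$.

Let $h$ be the largest index with $f_h\le\log\log\log N$, and put $f=f_h$. Then $\log^*N-O(1)\le h\le f$.

For $i\le h$, let $(X_i,w_i,\mathcal D_i)$ come from Lemma 3.3 with gap $g_i$. Choose a polynomially bounded integer $K\ge N$ such that $K\ge|X_i|$ and $w_i(x)K/2^i\ge1$ for all $i$ and $x$.

**Layers.** We first build a graph with layers $V_0,\dots,V_h$. Layer $V_0$ is a single root, with an arc to every vertex of $V_1$. For $i\ge1$, layer $V_i$ consists of a *cloud* of $\lceil w_i(x)K/2^i\rceil$ vertices for each $x\in X_i$. The clouds of a set $Z\subseteq X_i$ contain between $w_i(Z)K/2^i$ and $2w_i(Z)K/2^i$ vertices. In particular, $|V_i|\le f_iK$.

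For $1\le i<h$, each vertex of $V_{i+1}$ independently draws a set $Y$ from $\mathcal D_i$. For each $x\in Y$, it receives an arc from an independent uniform vertex of the cloud of $x$.

**The satisfiable case.** Take the root and, in each layer $1\le i<h$, the clouds of the weight-$1$ set from Lemma 3.3. This is a cover. Since $\sum_{1\le i<h}2K/2^i<2K$, it has at most $2K$ vertices.

**The unsatisfiable case.** Fix $F\subseteq V_1$ with $|F|\le3K$. Call a vertex *missed* if it is not reachable from $F$. Call $x\in X_i$ *depleted* if less than a $\delta_i$ fraction of its cloud is missed. Let $\mathcal E_i$ be the event that the depleted elements of $X_i$ have total weight at most $g_i$.

In $V_1$, more than half of each depleted cloud lies in $F$. These clouds therefore contain at most $6K$ vertices, and their weight is at most $12$. So $\mathcal E_1$ holds.

Condition on any outcome of the arcs up to layer $i$ for which $\mathcal E_i$ holds. A vertex of $V_{i+1}$ is missed when all its in-neighbors are. Its set $Y$ avoids the depleted elements with probability at least $2^{-f_i-2}$. Hence the vertices of $V_{i+1}$ are missed independently, each with probability at least $2^{-f_i-2}\delta_i^{f_i}=2\delta_{i+1}$.

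If $\mathcal E_{i+1}$ fails, there is a set $Z\subseteq X_{i+1}$ of weight more than $g_{i+1}$ in whose clouds less than a $\delta_{i+1}$ fraction of the vertices are missed. For a fixed $Z$, the Chernoff bound gives this probability at most
$$\exp\left(-\frac{\delta_{i+1}}4\cdot\frac{g_{i+1}K}{2^{i+1}}\right)=e^{-(f_1+2)K}.$$
There are at most $2^K$ choices of $Z$ and $2^{f_1K}$ choices of $F$. So with probability at least $1-h2^{-K}\ge0.9$, the event $\mathcal E_h$ holds for every $F$.

The whole set $X_h$ meets every sample of $\mathcal D_h$, so $w_h(X_h)>g_h$. Thus $\mathcal E_h$ implies that some vertex of $V_h$ is missed. Now take any set of at most $3K$ centers. Form $F$ by choosing, for each center other than the root, a vertex of $V_1$ from which it is reachable. A missed vertex of $V_h$ is unreachable from these centers and is at distance $h$ from the root. The cost is therefore at least $h$.

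**Reducing the out-degrees.** Put $\Delta=2hf^2$. Then $\Delta^{h+2}=2^{O(f\log f)}\le\log N$. Process the layers in the order $h-1,\dots,0$. Replace each vertex of current out-degree $t>\Delta$ by $\lceil t/\Delta\rceil$ copies. Each copy keeps all the in-arcs, and the out-arcs are divided among the copies, at most $\Delta$ to each. Call the result $G$.

By induction, each layer gains at most $K/h$ vertices. Indeed, when layer $i$ is processed, layer $i+1$ has at most $fK+K/h\le2fK$ vertices, each of in-degree at most $f$. So layer $i$ gains at most $2f^2K/\Delta=K/h$ vertices.

The copies of the members of a cover form a cover, which proves (2). Sending each copy to its original is a surjection that maps arcs to arcs. It therefore maps any set of centers in $G$ to one of no larger cost, which proves (3). ∎

### 3.2 Making the solution perfect

A set cover can be made exact by closing the set system under subsets. This familiar trick is not enough here. A chosen vertex must dominate the unchosen copies of its out-neighbors and avoid the chosen ones, so it must know what its out-neighbors choose. The same is then true of those out-neighbors. We therefore let each copy describe the solution on all of its descendants.

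**Lemma 3.5.** *Let $G$ be an acyclic digraph satisfying Lemma 3.4(1), and let $\kappa$ be the minimum size of a cover of $G$. In polynomial time one can construct a digraph $H$ such that:*

1. *For all $j$ and $r$, if $j$ vertices of $H$ reach all of $H$ within distance $r$, then at most $j$ vertices of $G$ reach all of $G$ within distance $r$.*
2. *Every dominating set of $H$ has size at least $\kappa$.*
3. *$H$ has a perfect dominating set of size $\kappa$.*

*Proof.* Let $R(v)$ be the set of vertices reachable from $v$, including $v$. A *plan* for $v$ is a function $\sigma$ that assigns to each $u\in R(v)$ either the symbol $\bot$ or a subset of the out-neighbors of $u$. Since $|R(v)|\le\Delta^{h+1}$, the number of plans is at least $2$ and at most
$$(2^\Delta+1)^{\Delta^{h+1}}\le2^{2\Delta^{h+2}}\le N^2.$$

The vertices of $H$ are the pairs $(v,\sigma)$, where $\sigma$ is a plan for $v$. We call $(v,\sigma)$ a copy of $v$, and call it *active* if $\sigma(v)\ne\bot$. There are two kinds of arcs.

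- Any two copies of the same source are joined in both directions.
- An active copy $(v,\sigma)$ has an arc to $(u,\tau)$ whenever $u\in\sigma(v)$, *except* when $(u,\tau)$ is active and $\tau=\sigma|_{R(u)}$.

(1) The projection $(v,\sigma)\mapsto v$ is surjective and sends each arc to an arc or to a single vertex.

(2) Let $D'$ dominate $H$, and let $D$ be its projection. A copy of a source is dominated only by copies of that source, so $D$ contains every source. If a non-source $u$ has no in-neighbor in $D$, then all copies of $u$ lie in $D'$, and there are at least two of them. Adding to $D$ one in-neighbor of each such $u$ therefore gives a cover of size at most $|D'|$.

(3) Let $D$ be a minimum cover. For each non-source $u$, fix an in-neighbor $p(u)\in D$. Define $\sigma^*(v)=p^{-1}(v)$ for $v\in D$, and $\sigma^*(v)=\bot$ otherwise. Let
$$D^*=\{(v,\sigma^*|_{R(v)}):v\in D\}.$$
Each source has exactly one copy in $D^*$, so each of its copies is dominated exactly once.

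Now let $(u,\tau)$ be a copy of a non-source. The only member of $D^*$ that can have an arc to it is the copy of $p(u)$. That arc is absent exactly when $\sigma^*(u)\ne\bot$ and $\tau=\sigma^*|_{R(u)}$, that is, exactly when $(u,\tau)\in D^*$. In either case $(u,\tau)$ is dominated exactly once. ∎

### 3.3 Making the solution unique

Imposing the equations of Theorem 2.4 requires extra centers, and an approximate solution could spend them elsewhere. To neutralize this, we let one gadget control many copies of the instance.

**Lemma 3.6.** *Given a digraph $H$ and an integer $1\le j\le|V(H)|$, a randomized polynomial-time algorithm produces a digraph $H'$ and an integer $k$ such that:*

1. *For every $r$, if $k$ vertices of $H'$ reach all of $H'$ within distance $r$, then at most $j$ vertices of $H$ reach all of $H$ within distance $r$.*
2. *If $H$ has a perfect dominating set of size $j$ and no smaller dominating set, then $H'$ is $k$-rigid with probability $\Omega(1/|V(H)|)$.*

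*Proof.* Sample the equations of Theorem 2.4 on the variables $(y_x)_{x\in V(H)}$. Let $\Phi$ be a circuit that accepts $y$ exactly when $y$ solves these equations and indicates a perfect dominating set of size $j$. Apply Lemma 2.3 to get $s$ blocks and their tests. The digraph $H'$ consists of:

- $s+1$ disjoint copies of $H$;
- the blocks, each made into a clique with arcs in both directions;
- a vertex for each test, with an arc from each element of the test;
- for each copy $x'$ of each $x\in V(H)$, a *link* vertex, with one arc from $x'$ and one from the element $0$ of the block of $y_x$.

Set $k=(s+1)j+s$.

(1) Since $k<(s+1)(j+1)$, some copy of $H$ contains at most $j$ of the $k$ vertices. No arc enters that copy, so these vertices reach all of it by paths inside it.

(2) With probability $\Omega(1/|V(H)|)$, the circuit accepts exactly one input $y$. Assume this happens, and let $D'$ be a dominating set of size at most $k$.

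No arc enters a block or a copy of $H$ from outside. So $D'$ has at least one vertex in each block and at least $j$ in each copy. This exhausts the budget. Hence these counts are exact, and $D'$ contains no test or link vertex.

The test vertices are dominated, so the block elements in $D'$ form the selection corresponding to $y$. If $y_x=1$, the link vertices force every copy of $x$ into $D'$. This accounts for $j$ vertices in each copy of $H$, so $D'$ is uniquely determined.

The set just described dominates each block and each copy of $H$ perfectly. It dominates each test vertex once, by Lemma 2.3. It dominates the link of $x'$ only through $x'$ when $y_x=1$, and only through the block element when $y_x=0$. So $H'$ is $k$-rigid. ∎

*Proof of Theorem 3.1.* Suppose the algorithm exists. Given $\varphi$, construct $G$ and $H$ by Lemmas 3.4 and 3.5. For each $j\le\min(3K,|V(H)|)$, apply Lemma 3.6 a sufficiently large multiple of $|V(H)|$ times, and run the algorithm on each resulting instance. Accept if some run returns a solution of cost less than $h$.

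Each instance has $N/2\le n\le\mathrm{poly}(N)$ points, so $\log^*n\le\log^*N+1$. We may therefore fix the constant $c$ so that $\log^*n-c<h$.

If $\varphi$ is satisfiable, then $\kappa\le3K$. With probability at least $0.9$, some instance generated for $j=\kappa$ is $k$-rigid. By Lemma 2.2 it is nearly $2$-stable with $r^*=1$. We thus accept with probability at least $0.6$.

If we accept, then Lemmas 3.6(1) and 3.5(1) give at most $3K$ centers of cost less than $h$ in $G$. When $\varphi$ is unsatisfiable, this has probability at most $0.1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ by self-reducibility. ∎

## 4 Recovering the clusters below $2$-PR

For partitions $\mathcal P$ and $\mathcal Q$ of the same set, the *agreement* $\operatorname{agr}(\mathcal P,\mathcal Q)$ is the maximum, over matchings between their parts, of the total size of the intersections of matched parts. It can be computed in polynomial time. In the terminology of [BHW20], two clusterings are $\epsilon$-close when their agreement is at least $(1-\epsilon)n$.

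**Theorem 4.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm outputs, on every sufficiently large nearly $2$-stable instance of symmetric $k$-center, a partition $\mathcal P$ into at most $k$ parts with*
$$\mathbb E[\operatorname{agr}(\mathcal P,\mathcal{OPT})]\ge30\sqrt{n\log n}.$$

The partition $\mathcal P$ need not be induced by centers or have small radius.

### 4.1 A graph with many unrelated clusterings

Let $m=2^\ell$ and $q=\lfloor m/\ell\rfloor$, and let $\Gamma=\mathbb F_2^\ell\times[q]$. Call the sets $\{z\}\times[q]$ *columns* and the sets $\mathbb F_2^\ell\times\{b\}$ *rows*. Join every two columns by an independent uniform perfect matching. This graph is a random lift of the complete graph, in the sense of Amit and Linial [AL02].

Each column $z$ is a perfect dominating set. Let $\mathcal Q_z$ be the partition of $\Gamma$ into the $q$ closed neighborhoods of its vertices.

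**Lemma 4.2.** *With probability at least $1-2^{1-m^2}$, every partition $\mathcal P$ of $\Gamma$ into at most $m$ parts satisfies*
$$\sum_{z\in\mathbb F_2^\ell}\operatorname{agr}(\mathcal P,\mathcal Q_z)\le9m^2.$$

*Proof.* Regard $\mathcal P$ as a labeling $\Gamma\to[m]$, and a matching with $\mathcal Q_z$ as an injection $\psi_z:[q]\to[m]$. There are at most $m^{2mq}\le2^{2m^2}$ choices of $\mathcal P$ and $(\psi_z)_z$. Fix one.

For distinct columns $z$ and $x$, let $Y_{z,x}$ count the indices $b$ for which the neighbor of $(z,b)$ in column $x$ has label $\psi_z(b)$. The matchings $\psi_z$ give a total agreement of at most $mq+\sum_{z\ne x}Y_{z,x}$.

Fix $z\ne x$, and let $a_b$ be the number of vertices of column $x$ with label $\psi_z(b)$. These sets of vertices are disjoint, so $\sum_ba_b\le q$. For $J\subseteq[q]$ of size $j$, the probability that $Y_{z,x}$ counts every $b\in J$ is
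$$\frac{\prod_{b\in J}a_b}{q(q-1)\cdots(q-j+1)}.$$
Maclaurin's inequality gives $\sum_{|J|=j}\prod_{b\in J}a_b\le\binom qj$. Summing over all $J$, we obtain
$$\mathbb E\big[2^{Y_{z,x}}\big]\le\sum_{j\ge0}\frac1{j!}=e.$$

Order the columns arbitrarily. The variables $Y_{z,x}$ with $z<x$ depend on different matchings, so they are independent. Their sum $Y$ satisfies $\mathbb E[2^Y]\le e^{m^2/2}\le2^{m^2}$, and hence $\Pr[Y\ge4m^2]\le2^{-3m^2}$. The same holds for the sum over $z>x$. Since $mq\le m^2$, a union bound over the two sums and all choices completes the proof. ∎

### 4.2 Hiding the optimal column

Suppose $\varphi$ has $\nu$ variables and a unique satisfying assignment $y^*$. Let $m$ be the least power of two with $m\ge N^2$.

For a matrix $M\in\mathbb F_2^{\ell\times\nu}$, let $\Phi_M$ be a circuit that accepts $(y,z)$ exactly when $y$ satisfies $\varphi$ and $z=My$. It has size $s=O(\ell N)$, so $s\le q$. Take the blocks and tests of Lemma 2.3, and add the $q$ rows of $\Gamma$ as further blocks. For each row $b$ and each $t\in[\ell]$, tie the wire $\{(z,b):z_t=1\}$ to the input wire $z_t$ of the circuit.

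The undirected graph $G_M$ consists of:

- the graph on $\Gamma$;
- the blocks of the circuit, each made into a clique;
- two *guards* for each block, including the rows, each adjacent exactly to the elements of that block;
- a vertex for each test, adjacent exactly to the elements of the test.

Set $k=q+s\le m$. The number of vertices outside $\Gamma$ is at most
$$4s+2(q+s)+(4s+1)+2q\ell\le3m.$$
Also $n\ge mq\ge m^2/(2\ell)$ and $\log n\ge\ell$, so
$$30\sqrt{n\log n}\ge21m.\tag{1}$$

**Lemma 4.3.** *The graph $G_M$ is $k$-rigid, and the restriction of its optimal clustering to $\Gamma$ is $\mathcal Q_{My^*}$.*

*Proof.* Let $D$ be a dominating set of size at most $k$. Each of the $k$ blocks, taken together with its guards, must contain a member of $D$. So each contains exactly one, and $D$ has no test vertex. That member is not a guard, since the other guard would then be undominated. Thus $D$ is a selection, and it passes every test.

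There is exactly one such selection. It consists of the computation of $\Phi_M$ on $(y^*,My^*)$, together with the column $My^*$. It dominates every guard, test vertex, and element of a circuit block exactly once. The only members of $D$ that dominate vertices of $\Gamma$ are those in column $My^*$, and they dominate $\Gamma$ perfectly. Lemma 2.2 identifies the clusters. ∎

We decode $y^*$ with the theorem of Goldreich and Levin.

**Theorem 4.4** ([GL89]). *Suppose a randomized procedure, given a uniform $r\in\mathbb F_2^\nu$, outputs $\langle r,y^*\rangle$ with probability at least $1/2+\eta$. With $\mathrm{poly}(\nu,1/\eta)$ time and calls to the procedure, one can compute a list that contains $y^*$ with probability at least $1/2$.*

*Proof of Theorem 4.1.* Suppose the algorithm exists. Sample the graph on $\Gamma$ once, and assume it satisfies the conclusion of Lemma 4.2.

Given any $M$, run the algorithm on $G_M$, and let $\mathcal P'$ be the restriction of its output to $\Gamma$. The instance is nearly $2$-stable by Lemmas 4.3 and 2.2. At most $3m$ points lie outside $\Gamma$, so (1) gives
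$$\mathbb E[\operatorname{agr}(\mathcal P',\mathcal Q_{My^*})]\ge18m.$$
Choose a column $\hat z$ with probability proportional to $\operatorname{agr}(\mathcal P',\mathcal Q_{\hat z})$. By Lemma 4.2,
$$\Pr[\hat z=My^*]\ge\frac{18m}{9m^2}=\frac2m.$$

We turn this into a predictor for one bit in the standard way. Given $r$, choose a uniform nonzero $u\in\mathbb F_2^\ell$ and a uniform $M$ subject to $u^{\mathsf T}M=r^{\mathsf T}$. Compute $\hat z$ from $M$, and output $\langle u,\hat z\rangle$.

For uniform $r$, the matrix $M$ is independent of $u$, so $\hat z-My^*$ is independent of $u$ as well. The prediction is correct if $\hat z=My^*$, an event of probability $p\ge2/m$. Otherwise it is correct with probability $(m/2-1)/(m-1)$. The overall success probability is
$$p+(1-p)\frac{m/2-1}{m-1}=\frac12+\frac{pm-1}{2(m-1)}\ge\frac12+\frac1{2m}.$$
By Theorem 4.4 we obtain, in polynomial time and with constant probability, a list containing $y^*$. We find $y^*$ by checking each entry against $\varphi$. Theorem 2.4 now gives $\mathrm{NP}=\mathrm{RP}$. ∎

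### 4.3 A matching algorithm

Put $L=\log n$ and $b_j=2^j\lceil\sqrt{n/L}\rceil$.

> **Algorithm 1.** With probability $1/2$, output a single part. Otherwise, choose $j\ge0$ with probability $\frac1{(j+1)(j+2)}$, give each point an independent uniform label from $[\min(b_j,k)]$, and output the label classes.

**Theorem 4.5.** *For every partition $\mathcal C$ of $n$ points into $k$ clusters, the output of Algorithm 1 has at most $k$ parts and has expected agreement $\Omega(\sqrt{n\log n})$ with $\mathcal C$.*

*Proof.* We may assume $n$ is large. If some cluster has at least $n/(2b_0)$ points, the single part suffices.

Otherwise, rank the clusters by decreasing size. The first $b_0$ contain fewer than $n/2$ points. So for some $j\ge0$, the clusters with ranks in $(b_j,2b_j]$ contain at least $n/2^{j+2}$ points. Put $b=b_j$. Then $b<k$, and each of the $b$ largest clusters has at least $x=\lceil n/(2^{j+2}b)\rceil$ points.

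Condition on the algorithm choosing this $j$. Process the $\lceil b/2\rceil$ largest clusters in order, matching each to the unused label that is most frequent in it. At least $b/2$ labels are unused at each step, and the labels in the current cluster are independent of the earlier steps.

*Case 1: $2^j\ge L^2$.* Each step gains at least one point with probability at least $1/2$. The expected agreement is at least $b/4\ge2^{j/2}b_0L/4$.

*Case 2: $2^j<L^2$.* Put $t=\lfloor L/(20(j+1))\rfloor$. For large $n$ we have $1\le t\le x$ and $b_0^2\le2n/L$, so $x\ge bL/8^{j+1}$. The current cluster thus contains $t$ disjoint groups, each of size
$$\lfloor x/t\rfloor\ge x/L\ge b/8^{j+1}.$$
A fixed label appears in a fixed group with probability at least $1-\exp(-8^{-(j+1)})\ge16^{-(j+1)}$. So it appears at least $t$ times in the cluster with probability at least $16^{-(j+1)t}\ge n^{-1/5}$.

The label counts are negatively associated [DR98]. Hence the probability that every unused label appears fewer than $t$ times is at most $(1-n^{-1/5})^{b/2}\le1/2$. The expected agreement is at least $bt/4=\Omega(2^jb_0L/(j+1))$.

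The algorithm chooses this $j$ with probability $\frac1{2(j+1)(j+2)}$. In both cases, multiplying by this probability leaves $\Omega(b_0L)=\Omega(\sqrt{n\log n})$. ∎

## 5 Conclusion

Assuming $\mathrm{NP}\ne\mathrm{RP}$, the guarantees of Balcan, Haghtalab, and White end abruptly at resilience $2$. For every $\alpha<2$, the best efficient ratio for asymmetric $k$-center under $\alpha$-PR is $\Theta(\log^*n)$. For either version of the problem, the number of points that an efficient algorithm can guarantee to cluster correctly, in expectation, is $\Theta(\sqrt{n\log n})$. Both guarantees are attainable with no stability assumption.

Two questions remain open.

- Theorem 4.1 concerns algorithms that output one partition. On its instances, a list of $m$ partitions contains a nearly correct one. How much agreement can a polynomial-size list guarantee in general?
- Our instances use shortest-path distances in general graphs. Is there an equally abrupt threshold for partial recovery in Euclidean space, or for $k$-median and $k$-means?
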